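\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\law}{\overset{d}{=}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Finite-time law of the KPZ equation with general half-line initial conditions from the Airy line ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The continuum directed polymer is solved at finite time, with one end attached to a half-line by an arbitrary deterministic weight for which the mean partition function is finite. As a process in the position of the other end, the partition function is identified in law with the squared norm of a conditionally Gaussian vector, built from one Airy line ensemble and independent Brownian motions. The multi-point generating function is the average of an inverse Fredholm determinant. This gives the transition probabilities of the Kardar--Parisi--Zhang equation, directly for data on a half-line and as a monotone limit for data on the whole line. For half-flat data, the one-point crossover from GUE to GOE statistics is obtained together with the correction of order one to the free energy.
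\end{abstract}

\tableofcontents

\section{Introduction and conclusions}

The height field of the Kardar--Parisi--Zhang (KPZ) equation \cite{KPZ} is the logarithm of a polymer partition function. Let $Z(x,t|y,0)$ solve $\partial_tZ=\frac12\partial_x^2Z+Z\dot{\mathcal W}$ from a Dirac mass at $y$, where $\dot{\mathcal W}$ is space-time white noise. Its mean is $p_t(x-y)$, where $p_t(u)=(2\pi t)^{-1/2}e^{-u^2/2t}$. An initial condition is a positive measure $\nu$, and the corresponding height is the logarithm of
\begin{equation}
Z_\nu(x,t):=\int Z(x,t|y,0)\,\nu(dy).
\end{equation}
The finite-time one-point law is known for droplet and Brownian initial conditions \cite{ACQ,SS,BCFV}. The replica Bethe Ansatz has also been applied to flat and half-flat ones \cite{LDC,LD}. Up to a reflection of space, the half-flat partition function with slope $w$ is
\begin{equation}
Z_w(x,t):=\int_0^\infty e^{-wy}Z(x,t|y,0)\,dy .
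\end{equation}

Grange \cite{Grange} studied the analogue of $Z_w$ in the log-gamma polymer, using the Bethe Ansatz of \cite{TLD}; rigorous half-flat formulas for discrete models appear in \cite{OQR,BZ}. His calculation isolates the obstacle to a general solution. The boundary condition enters through its overlap with the Bethe states. This overlap must be continued to complex numbers of replicas, which is done only after replacing it by a factorised expression. In the infinite-time limit general initial conditions are understood, through the KPZ fixed point \cite{MQR}, to which the KPZ equation converges \cite{QS,Virag,Wu}.

The purpose of this paper is to solve the half-line problem in the continuum at finite time, for a general weight and any number of endpoints. The role of the overlap is taken by the integral against $\nu$ of a random kernel which does not depend on $\nu$.

Let $\A_1>\A_2>\dots$ be the stationary Airy line ensemble \cite{CH}, so that $\A_1$ is the Airy$_2$ process. Set
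\begin{equation}\label{adef}
\lambda=\Big(\frac t2\Big)^{1/3},\qquad a_i(u)=\lambda\A_i\Big(\frac{u}{2\lambda^2}\Big)-\frac{u^2}{2t},
\end{equation}
\[
c_{ij}=\frac1{4\sinh^2\frac{a_i-a_j}2},\qquad c_i=\sum_{j\ne i}c_{ij}.
\]
Let $W^+_{ij},W^-_{ij}$ ($i<j$) be independent complex Brownian motions with $\E|W(u)|^2=u$, independent of $\A$, and put $W^\pm_{ji}=\overline{W^\pm_{ij}}$. For $u\ge0$ define $k\times k$ matrices $V=V^k_\pm(u)$ by $V(0)=1$ and the linear equation
\begin{equation}\label{flow}
dV_{il}=\sum_{j\le k,\,j\ne i}\frac{V_{jl}\,dW^\pm_{ij}}{2\sinh\frac{a_i(\pm u)-a_j(\pm u)}2}-\frac12c_i(\pm u)V_{il}\,du .
\end{equation}
The sum defining $c_i$ runs over all the lines, not only the first $k$. Regarding $a(u)$ as a diagonal matrix, put
\begin{equation}\label{Gk}
G^k(x,y)=e^{a(x)/2}\,V^k_+(x)\,e^{-a(0)/2}\,V^k_-(y)^*\,e^{a(-y)/2},\qquad x,y\ge0 .
\end{equation}
We extend matrices by zero to operators on $\ell^2$, and $\|\cdot\|$ is the Hilbert--Schmidt norm.

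\begin{theorem}\label{main}
Fix $t>0$.

(i) For $x,y\geq0$ there is a random operator $G(x,y)$ such that $\E\|G^k(x,y)-G(x,y)\|^2\to0$ as $k\to\infty$. It satisfies $\E\|G(x,y)\|^2=e^{t/24}p_t(x-y)$.

(ii) Let $\nu$ be a deterministic positive measure on $[0,\infty)$ with $\int p_t(x-y)\nu(dy)<\infty$ for all $x\ge 0$. Let $\xi=(\xi_i)_{i\ge1}$ be independent complex Gaussian white noises of intensity $\nu$, independent of $G$. Then, in the sense of finite-dimensional distributions in $x\geq0$,
\begin{equation}\label{identity}
e^{t/24}Z_\nu(x,t)\law\Big|\int_{[0,\infty)}G(x,y)\,\xi(dy)\Big|_{\ell^2}^2 .
\end{equation}

(iii) For such $\nu$, for $x_1,\dots,x_r\ge0$ and $u_1,\dots,u_r\ge0$,
\begin{equation}\label{det}
\E\exp\Big(-e^{t/24}\sum_{\alpha}u_\alpha Z_\nu(x_\alpha,t)\Big)=\E\,\frac1{\mathrm{Det}(1+\mathcal K)},
\end{equation}
where $\mathcal K$ is the positive trace-class operator on $(\ell^2)^r$ with blocks
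\[
\mathcal K_{\alpha\beta}=\sqrt{u_\alpha u_\beta}\int G(x_\alpha,y)G(x_\beta,y)^*\nu(dy).
\]
\end{theorem}

The origin can be translated, so if the support of $\nu$ is bounded below, the endpoints are unrestricted. For data on the whole line with finite mean partition function, place the origin at $-R$ and discard the mass to its left. The left side of Eq.~\ref{det} changes by at most $e^{t/24}\sum_\alpha u_\alpha\int_{y<-R}p_t(x_\alpha-y)\nu(dy)$. The generating function is therefore the decreasing limit of Eq.~\ref{det} as $R\to\infty$.

In the half-flat case the formula gives the crossover beyond the leading order.

\begin{theorem}\label{cross}
Fix $\tilde w\in\mathbb R$, and let $t\to\infty$ with $w-x/t=\tilde w/\lambda$. Put $\chi=\max_{u\ge0}(\A_1(-u)-u^2-2\tilde wu)$. There are random variables $\epsilon_t$ such that
\begin{equation}
\log Z_w(x,t)+\frac t{24}+\frac{x^2}{2t}\law\lambda\chi+\epsilon_t,
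\end{equation}
\[
(\chi,\epsilon_t)\Rightarrow\Big(\chi,\ \log\mathcal E+\log\int_{\mathbb R}e^{-\mathcal R(y)}dy\Big).
\]
Here $\mathcal E$ is a standard exponential variable, $\mathcal R$ is a two-sided three-dimensional Bessel process started at $0$, and $\chi,\mathcal E,\mathcal R$ are independent.
\end{theorem}

Up to a deterministic shift, $\chi$ has the one-point law of the Airy$_{2\to1}$ process \cite{QR}, which interpolates between the GUE ($\tilde w\to+\infty$) and GOE ($\tilde w\to-\infty$) Tracy--Widom laws. The leading term is known from \cite{QS,Virag}; the new information concerns $\epsilon_t$.

The closest precedent for Theorem~\ref{main} is the identity of Borodin and Gorin \cite{BG}, in the Gaussian form given by Gorin and Sodin \cite{GS}. It is the case $\nu=\delta_0$ with a single endpoint. One-point laws of discrete polymers are expressed through signed determinantal measures in \cite{IS,CC}. The Airy sheet is constructed from the Airy line ensemble in \cite{DOV}, and the KPZ sheet from the KPZ line ensemble in \cite{Wu,VW,DS}. Here the finite-time law is expressed through the Airy ensemble itself. General initial conditions are made possible by the unbounded factor $e^{-a(0)/2}$ in Eq.~\ref{Gk}, and controlling this factor is the main analytic step.

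No replicas are used. The results concern the continuum model at a single time. Eq.~\ref{identity} holds for each $\nu$ separately, and does not describe several solutions driven by the same noise.

The paper is organised as follows. Section 2 collects the results we quote and the elementary properties of Eq.~\ref{flow}. In Section 3 we obtain the semi-discrete polymer from a Brownian motion on triangular matrices, factorise its propagator, and study its spectral edge by a saddle-point method. Section 4 takes the size of the matrices to infinity and proves Theorem~\ref{main}. Section 5 proves Theorem~\ref{cross}.

\section{Review of the model and quantities of interest}

\subsection{Polymers and the Airy line ensemble}\label{review}

The field $Z(x,t|y,0)$ is continuous in $(x,y)$, and its law is invariant under translations of space. The law of the process $y\mapsto Z(x,t|y,0)/p_t(x-y)$ does not depend on $x$ \cite{AJRS}.

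Given independent standard Brownian motions $\beta_m$, the semi-discrete polymer \cite{OY} is
\[
Z_n(y,s)=\int_{y=s_0<s_1<\dots<s_n=s}e^{\sum_{m=1}^n(\beta_m(s_m)-\beta_m(s_{m-1}))}\,ds_1\cdots ds_{n-1}.
\]
In the sense of finite-dimensional distributions in $(x,y)$,
\begin{equation}\label{OYlimit}
\frac{Z_n(y,\sqrt{nt}+x)}{\E Z_n(y,\sqrt{nt}+x)}\Rightarrow\frac{Z(x,t|y,0)}{p_t(x-y)}\qquad(n\to\infty).
\end{equation}
This is due to Nica \cite[Theorem 1.2, Corollary 1.6]{Nica}; see \cite{Wu} for the form with several starting points.

We use the following facts about the Airy ensemble.
\begin{itemize}
\item $\E\sum_ie^{a_i(u)}=e^{t/24}p_t(u)$ \cite{BG}. Hence each $c_i$ is almost surely locally integrable, and Eq.~\ref{flow} has a unique solution.
\item Almost surely $a_k\to-\infty$ locally uniformly as $k\to\infty$ \cite{DV}.
\item If non-intersecting ensembles with the Brownian Gibbs property converge to $a$ in finite-dimensional distributions, their top $k$ curves converge in law for the locally uniform topology, for every $k$ \cite[Section 3]{CH}.
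\item On compact intervals the increments of $\A_1$ are absolutely continuous with respect to Brownian motion of variance $2$, and $\A_1(u)-u^2/2\to-\infty$ as $|u|\to\infty$ \cite{CH}.
\end{itemize}

\subsection{Matrix Brownian motions}\label{matrices}

Let $H(s)$ be an $N\times N$ Hermitian Brownian motion with $\E|H_{ij}(s)|^2=s$. For $v\in\mathbb R^N$, let $\mathbf Q_v$ be the law of the ordered eigenvalues $\Lambda(s)$ of $H(s)+s\,\mathrm{diag}(v)$. By Girsanov's theorem its density on $[0,S]$ with respect to Dyson's Brownian motion $\mathbf Q_0$ is
\begin{equation}\label{HCIZ}
e^{-S|v|^2/2}\mathcal B_v(\Lambda(S)),\qquad \mathcal B_v(\Lambda)=\int_{U(N)}e^{\tr(vU\Lambda U^*)}dU .
\end{equation}
In particular it has the Brownian Gibbs property. It is determinantal by the Eynard--Mehta theorem (see \cite{Katori}), with kernel
\begin{equation}\label{kernel}
\begin{split}
K(s,r;s',r')={}&-\mathbf 1_{s<s'}\,p_{s'-s}(r-r')\\
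&+\oint\frac{dz}{2\pi \mathrm i}\int\frac{dz'}{2\pi \mathrm i}\,\frac{e^{s'z'^2/2-r'z'}}{e^{sz^2/2-rz}}\,\frac1{z'-z}\prod_j\frac{z'-v_j}{z-v_j}.
\end{split}
\end{equation}
The $z$ contour encloses the $v_j$, and the $z'$ contour is a vertical line to its right.

Brownian motion on positive Hermitian matrices, for the metric $\tr(Y^{-1}dY)^2$, solves
\begin{equation}\label{BM}
dY=Y^{1/2}\,dH\,Y^{1/2}+\tfrac N2Y\,ds .
\end{equation}
The maps $Y\mapsto A^*YA$ ($A$ invertible) and $Y\mapsto Y^{-1}$ are isometries. If $Y(0)=1$, the logarithms of the eigenvalues have law $\mathbf Q_\rho$, where $\rho_j=j-\frac{N+1}2$. They solve $d\Lambda_i=dB_i+\frac12\sum_{j\neq i}\coth\frac{\Lambda_i-\Lambda_j}2\,ds$ \cite{NRW,JO}.

Finally, write $Y=g^*g$ with $g=g[Y]$ lower triangular with positive diagonal. If $Y$ has eigenvalues $e^{\Lambda_i}$, the Gelfand--Naimark formula \cite[Chapter IV]{Helgason} reads
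\begin{equation}\label{GN}
\int_{U(N)}\prod_jg_{jj}[U^*YU]^{2(v_j-\rho_j)}\,dU=\frac{\mathcal B_v(\Lambda)}{\mathcal B_\rho(\Lambda)} .
\end{equation}

\subsection{Elementary properties of the kernel}

Eqs~\ref{flow} and \ref{Gk} make sense for any strictly ordered family $a$ of $N\le\infty$ continuous curves with locally integrable $c_i$, and for finite $k\le N$. Fix such a family, and let $\E_W$ be the average over $W^\pm$.

When $N$ is finite, let $I_+,I_-$ be independent random walks on $\{1,\dots,N\}$ with jump rates $c_{ij}(\pm u)$. Put $X_\pm(u)=a_{I_\pm(u)}(\pm u)$, and write $\E_j$ for the average when both walks start at $j$. These walks are the simplest case of the eigenvector moment flow of \cite{BY}.

\begin{lemma}\label{elem}
(a) $V^k_\pm$ is a contraction, and is unitary if $k=N$.

(b) For $k\le k'$, the conditional expectation of $G^{k'}$ given $(W^\pm_{ij})_{i,j\le k}$ has top-left $k\times k$ block $G^k$.

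(c) If $N$ is finite,
\[
\E_W\|G^k(x,y)\|^2=\sum_je^{-a_j(0)}\,\E_j\Big[e^{X_+(x)+X_-(y)};\ \max_{[0,x]}I_+\le k,\ \max_{[0,y]}I_-\le k\Big].
\]
\end{lemma}

\begin{proof}
The noise matrix in Eq.~\ref{flow} is anti-Hermitian. For $\eta=V^k\eta(0)$, It\^o's formula gives $d|\eta|^2=-\sum_{i\le k<j}c_{ij}|\eta_i|^2du$, which proves (a).

Conditioning on $(W_{ij})_{i,j\le k}$ removes the stochastic integrals against the other Brownian motions. The first $k$ rows of the conditional expectation of $V^{k'}$ therefore solve Eq.~\ref{flow} at level $k$, and equal $(V^k,0)$. Since $W^+$ and $W^-$ are independent, (b) follows.

By It\^o's formula, $m_i=\E_W|V^k_{ij}|^2$ solves $\dot m_i=\sum_{l\le k,\,l\ne i}c_{il}m_l-c_im_i$. This is the forward equation of the walk started at $j$ and killed on leaving $\{1,\dots,k\}$. The matrices $R_\pm(u)=\E_W[V_\pm^k(u)^*e^{a(\pm u)}V^k_\pm(u)]$ are diagonal, because the law of $V^k_\pm$ is invariant under conjugation by diagonal unitary matrices. Now $\E_W\|G^k\|^2=\tr\big(e^{-a(0)}R_+(x)R_-(y)\big)$, which is (c).
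\end{proof}

\section{The polymer in terms of finite matrices}

For $v\in\mathbb R^N$, let $g(s)$ be the lower triangular solution of
\begin{equation}\label{tri}
dg=dM\,g,\quad g(0)=1,\qquad M_{ij}=H_{ij}\ (i>j),\qquad M_{jj}=\tfrac12H_{jj}+\big(\tfrac12v_j+\tfrac18\big)s,
\end{equation}
with $M_{ij}=0$ for $i<j$. Thus $\log g_{jj}(s)^2=H_{jj}(s)+v_js$. The propagator $g(s,y)=g(s)g(y)^{-1}$ has the law of $g(s-y)$.

\subsection{The semi-discrete polymer as a limit of large blocks}

Take $N=nL$, split the indices into $n$ consecutive blocks of length $L$, and choose
\begin{equation}\label{block}
v_j=j-mL\quad\text{for $j$ in block $m$}.
\end{equation}
When $L$ is large, independent contributions to a block are almost orthogonal, so their squared norms add. A related large-dimension limit produces the Matsumoto--Yor process in \cite{Bougerol}.

\begin{lemma}\label{blocks}
Fix $n$, finitely many $y_\alpha\geq0$ and $\nu_\alpha\ge0$, and independent standard complex Gaussian vectors $\xi_\alpha\in\mathbb C^{N}$, independent of $g$. The Brownian motions $\beta_m$ can be chosen so that, for $s>\max y_\alpha$,
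\[
\E\Big(L^{-n}\Big|\sum_\alpha\sqrt{\nu_\alpha}\,g(s,y_\alpha)\xi_\alpha\Big|^2-\sum_\alpha\nu_\alpha Z_n(y_\alpha,s)\Big)^2\le\frac CL .
\]
The constant is independent of $L$ and locally bounded in $s$ and $(\nu_\alpha)$.
\end{lemma}

\begin{proof}
Let $\eta(s)=\sum_{y_\alpha\le s}\sqrt{\nu_\alpha}g(s,y_\alpha)\xi_\alpha$. Let $\eta^{(m)}$ be its $m$-th block, and $z_m=L^{-m}|\eta^{(m)}|^2$. Between the times $y_\alpha$, the drift of $|\eta_j|^2$ is $(v_j+\frac12)|\eta_j|^2+\sum_{i<j}|\eta_i|^2$. By Eq.~\ref{block}, $-v_j$ is the number of indices that follow $j$ in its block. Summing over a block therefore gives
\[
dz_m=z_m\,d\beta_m+\Big(\tfrac12z_m+\sum_{m'<m}L^{m'+1-m}z_{m'}\Big)ds+d\mathcal N_m .
\]
Here $d\beta_m=\langle e,dH^{(m)}e\rangle$, where $H^{(m)}$ is the $m$-th diagonal block of $H$ and $e=\eta^{(m)}/|\eta^{(m)}|$ (any fixed unit vector when $\eta^{(m)}=0$). By L\'evy's theorem the $\beta_m$ are independent standard Brownian motions. The martingale $\mathcal N_m$ comes from the off-diagonal blocks, and
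\[
d\langle\mathcal N_m\rangle=2z_m\sum_{m'<m}L^{m'-m}z_{m'}\,ds .
\]
At time $y_\alpha$, $z_m$ jumps by $L^{-m}\big(\nu_\alpha|\xi_\alpha^{(m)}|^2+2\sqrt{\nu_\alpha}\,\mathrm{Re}\langle\eta^{(m)},\xi_\alpha^{(m)}\rangle\big)$.

Gronwall's inequality bounds $\E z_m^2$ uniformly in $L$. Consequently the jump equals $\nu_\alpha\mathbf 1_{m=1}$ up to a mean-square error $O(1/L)$. The martingale $\mathcal N_m$ and the drift terms with $m'<m-1$ also have mean square $O(1/L)$.

The processes $\tilde z_m(s)=\sum_{y_\alpha\le s}\nu_\alpha Z_m(y_\alpha,s)$ solve $d\tilde z_m=\tilde z_md\beta_m+(\frac12\tilde z_m+\tilde z_{m-1})ds$, with $\tilde z_0=0$ and jumps $\nu_\alpha\mathbf 1_{m=1}$. A second use of Gronwall's inequality gives $\E(z_m-\tilde z_m)^2\le C/L$. Finally, $L^{-n}|\eta|^2=\sum_mL^{m-n}z_m$.
\end{proof}

\subsection{Factorisation of the propagator}

The propagator depends on both ends of the polymer. The next lemma expresses this dependence through a single eigenvalue process, by reflecting the initial part of the matrix path.

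\begin{lemma}\label{factor}
Let $v\in\mathbb R^N$ and $\tau>0$. One can couple $g$ with a process $\Lambda$ of law $\mathbf Q_v$, and with noises $W^\pm$ independent of $\Lambda$, so that for $0\le x,y\le\tau/2$,
\[
g(\tau+x,y)=U_x\;e^{\Lambda(\tau+x)/2}\,V_+(x)\,e^{-\Lambda(\tau)/2}\,V_-(y)^*\,e^{\Lambda(\tau-y)/2}\;U'_y .
\]
Here $U_x,U'_y$ are unitary, and $V_\pm$ solve Eq.~\ref{flow} with $k=N$ for the curves $\Lambda(\tau+\cdot)$.
\end{lemma}

\begin{proof}
\emph{Change of measure.} From Eq.~\ref{tri},
\[
d(g^*g)=g^*\big(dH+\mathrm{diag}(v_j+\tfrac12+N-j)\,ds\big)g .
\]
For $v=\rho$ the diagonal matrix equals $N/2$, so $g^*g$ is the Brownian motion of Eq.~\ref{BM}. Call its law $\mathbf P$, and put $S=2\tau$. For general $v$, Girsanov's theorem shows that the law of $g^*g$ on $[0,S]$ has density $e^{-S(|v|^2-|\rho|^2)/2}\prod_jg_{jj}(S)^{2(v_j-\rho_j)}$ with respect to $\mathbf P$.

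Set $Y=O^*g^*gO$, with $O$ an independent Haar unitary matrix. Since $\mathbf P$ is invariant under unitary conjugation, Eq.~\ref{GN} shows that $Y$ has density
\begin{equation}\label{density}
e^{-S(|v|^2-|\rho|^2)/2}\;\frac{\mathcal B_v}{\mathcal B_\rho}\big(\log\mathrm{spec}\,Y(S)\big)
\end{equation}
with respect to $\mathbf P$.

\emph{Reflection.} Define
\[
\tilde Y(s)=Y(\tau)^{1/2}Y(\tau-s)^{-1}Y(\tau)^{1/2}\quad(s\le\tau),\qquad\tilde Y(s)=Y(s)\quad(s\ge\tau).
\]
By Eq.~\ref{density}, given the path after time $\tau$, the path before $\tau$ is a Brownian bridge from $1$ to $X=Y(\tau)$. The isometry $Y\mapsto X^{1/2}Y^{-1}X^{1/2}$ exchanges $1$ and $X$, so it maps this bridge to the bridge from $X$ to $1$. The heat kernel is symmetric, so time reversal restores the original law. Hence $\tilde Y\law Y$.

By polar decomposition, $g(s)O$ is a unitary matrix times $Y(s)^{1/2}$. Likewise $Y(\tau)^{1/2}Y(y)^{-1/2}$ is $\tilde Y(\tau-y)^{1/2}$ times a unitary matrix. Up to a left unitary factor depending on $x$ and a right one depending on $y$, the propagator $g(\tau+x,y)$ is thus
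\begin{equation}\label{three}
\tilde Y(\tau+x)^{1/2}\,\tilde Y(\tau)^{-1/2}\,\tilde Y(\tau-y)^{1/2}.
\end{equation}

\emph{Eigenvectors.} Let $\Lambda$ have law $\mathbf Q_\rho$. From time $\tau/2$ on, let a unitary matrix $U$ solve Eq.~\ref{flow} for the curves $\Lambda$, with $k=N$ and independent noise $W$. Apply It\^o's formula to $U^*e^\Lambda U$, and conjugate the result by $U$. The martingale part has off-diagonal entries $e^{(\Lambda_i+\Lambda_j)/2}dW_{ij}$ and diagonal entries $e^{\Lambda_i}dB_i$. The drift is diagonal, with entries
\[
e^{\Lambda_i}\Big(\frac12+\sum_{j\ne i}\Big[c_{ij}(e^{\Lambda_j-\Lambda_i}-1)+\frac12\coth\frac{\Lambda_i-\Lambda_j}2\Big]\Big)=\frac N2e^{\Lambda_i},
\]
since each square bracket equals $\frac12$. By uniqueness in law for Eq.~\ref{BM}, $U^*e^\Lambda U$ realises $\mathbf P$ after time $\tau/2$, if it is started from a diagonalisation of the matrix at that time.

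The density in Eq.~\ref{density} depends on $\Lambda$ alone. It leaves $W$ independent of $\Lambda$, and by Eq.~\ref{HCIZ} it turns $\mathbf Q_\rho$ into $\mathbf Q_v$. We may therefore write $\tilde Y=U^*e^\Lambda U$ with $\Lambda$ of law $\mathbf Q_v$.

Put $V_\pm(u)=U(\tau\pm u)U(\tau)^*$. In Stratonovich form the equation for $U$ has no drift, and given $\Lambda$ its coefficients are deterministic. It therefore keeps its form under time reversal. Thus $V_\pm$ solve Eq.~\ref{flow}, with the independent noises $W^\pm(u)=W(\tau\pm u)-W(\tau)$. Substitution into Eq.~\ref{three} concludes the proof.
\end{proof}

\subsection{Saddle-point analysis at the edge of the spectrum}

Given $(N,v,\tau)$, define $\theta>\max v_j$, $d_j$ and $b$ by
\[
d_j=\theta-v_j,\qquad\sum_jd_j^{-2}=\tau,\qquad b=\tau\theta+\sum_jd_j^{-1}.
\]
For $\Lambda$ of law $\mathbf Q_v$, put $a^N_i(u)=\Lambda_i(\tau+u)-b-\theta u$. A sequence of parameters will be called \emph{admissible} if $d_*:=\min d_j\to\infty$ and $\sum_jd_j^{-3}\to t/2$. This forces $\tau\to\infty$ and $N\to\infty$.

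\begin{lemma}\label{edge}
Along an admissible sequence, $\E\sum_ie^{a^N_i(u)}\to e^{t/24}p_t(u)$ locally uniformly in $u$. For each $k$, the top $k$ curves of $a^N$ converge in law to those of $a$, locally uniformly.
\end{lemma}

\begin{proof}
Put $\varphi(z)=\log(1+z)-z+z^2/2$ and $f(\zeta)=\sum_j\varphi(\zeta/d_j)$. Then $f(\zeta)$ is the increment of $\tau z^2/2-bz+\sum_j\log(z-v_j)$ between $\theta$ and $\theta+\zeta$, and $f(\zeta)\to t\zeta^3/6$ locally uniformly. For $z=\varrho e^{\mathrm i\phi}$,
\begin{equation}\label{rays}
\mathrm{Re}\,\varphi'(z)=\varrho^2\,\frac{\cos2\phi+\varrho\cos\phi}{|1+z|^2},\qquad
\partial_\varrho\,\mathrm{Re}\,\varphi(z)=\varrho^2\,\frac{\cos3\phi+\varrho\cos2\phi}{|1+z|^2}.
\end{equation}

Integrating the diagonal of Eq.~\ref{kernel} against $e^r$ gives
\[
\E\sum_ie^{\Lambda_i(s)}=\oint\frac{dz}{2\pi\mathrm i}\,e^{s(z+1/2)}\prod_j\frac{z+1-v_j}{z-v_j}.
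\]
Opening the contour onto the rays $\arg\zeta=\pm3\pi/5$, where $\zeta=z-\theta$, we get
\[
\E\sum_ie^{a^N_i(u)}=\int\frac{d\zeta}{2\pi\mathrm i}\,e^{f(\zeta+1)-f(\zeta)+u(\zeta+1/2)} .
\]
For large $|\zeta|$ the segment $[\zeta,\zeta+1]$ lies in the sector $11\pi/20\le|\phi|\le3\pi/5$, where $\cos\phi$ and $\cos2\phi$ are negative. Eq.~\ref{rays} then gives $\mathrm{Re}(f(\zeta+1)-f(\zeta))\le-c\min(|\zeta|^2,d_*|\zeta|)$. Dominated convergence leaves a Gaussian integral, equal to $e^{t/24}p_t(u)$.

Up to a conjugation, the kernel of $a^N$ is
\[
-\mathbf 1_{u<u'}p_{u'-u}(r-r')+\iint\frac{d\zeta\,d\omega}{(2\pi\mathrm i)^2}\,\frac{e^{f(\omega)+u'\omega^2/2-r'\omega}}{e^{f(\zeta)+u\zeta^2/2-r\zeta}}\,\frac1{\omega-\zeta}.
\]
The Gaussian factors allow us to take the contours on the rays $\arg\omega=\pm\pi/3$ and $\arg\zeta=\pm4\pi/5$; the singularity at the origin is integrable. By the second formula in Eq.~\ref{rays},
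\[
\mathrm{Re}f(\omega)\le-c\min(|\omega|^3,d_*|\omega|^2),\qquad\mathrm{Re}f(\zeta)\ge c\min(|\zeta|^3,d_*|\zeta|^2).
\]
The kernel therefore converges locally uniformly to the same expression with $f(\zeta)=t\zeta^3/6$. This is the extended Airy kernel in the coordinates of Eq.~\ref{adef}.

The bound on the mean prevents points from escaping to $+\infty$, so the ordered curves converge in finite-dimensional distributions. The Gibbs property upgrades this to locally uniform convergence (Section~\ref{review}).
\end{proof}\section{Large-size limit of the generating function}

\subsection{Convergence of the truncated kernels}

Take an admissible sequence. By Skorokhod's theorem we may assume that the convergence of curves in Lemma~\ref{edge} is almost sure. We drive all the flows by the same independent noises $W^\pm$. Let $G^k_N$ be Eq.~\ref{Gk} for the curves $a^N$, and put $G_N=G_N^N$. Fix $x,y\ge0$ and $T=\max(x,y,1)$.

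Lemma~\ref{factor} identifies $G_N(x,y)$, up to unitary factors, with
\begin{equation}\label{centred}
e^{-(b+\theta(x-y))/2}\,g(\tau+x,y).
\end{equation}
Since $g(\tau+x,y)\law g(\tau+x-y)$, it follows that
\begin{equation}\label{norm}
\|G_N(x,y)\|^2\law\sum_ie^{a_i^N(x-y)} .
\end{equation}
By Lemma~\ref{edge} and Scheff\'e's lemma, $\E\sum_i|e^{a^N_i(u)}-e^{a_i(u)}|\to0$, both for each $u$ and after integration over $[-T,T]$. This has two consequences.

First, the variables in Eq.~\ref{norm} are uniformly integrable. By Lemma~\ref{elem}(b) and Jensen's inequality, so are the $\|G_N^k\|^2$.

Second, $c^N_i\to c_i$ in $L^1[-T,T]$, in probability. Indeed $c_{ij}=e^{a_i+a_j}/(e^{a_i}-e^{a_j})^2$, and the gaps adjacent to the $i$-th limiting curve are bounded below on $[-T,T]$. The other coefficients of Eq.~\ref{flow} converge uniformly, and the solutions are contractions. Gronwall's inequality thus gives $G^k_N\to G^k$ in probability for fixed $k$. By uniform integrability,
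\begin{equation}\label{fixedk}
\E\|G_N^k-G^k\|^2\to0\qquad(N\to\infty).
\end{equation}

The operation in Lemma~\ref{elem}(b) is an orthogonal projection for the norm $(\E\|\cdot\|^2)^{1/2}$. Therefore
\begin{equation}\label{deficit}
\lim_{N\to\infty}\E\|G_N-G_N^k\|^2=e^{t/24}p_t(x-y)-\E\|G^k\|^2=:\delta_k\ \ge0 .
\end{equation}
For the same reason the sequence $G^k$ has orthogonal increments. It is bounded by Eq.~\ref{deficit}, so it converges in mean square to an operator $G$.

It remains to show that $\delta_k\to0$. The number $\delta_k$ does not depend on the admissible sequence, so we may estimate it along any one of them.

\subsection{Contribution of the deep lines}

\begin{lemma}\label{deep}
$\delta_k\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
We use Dyson's Brownian motion:
\[
v=0,\qquad\theta=(2N/t)^{1/3},\qquad\tau=N/\theta^2=t\theta/2,\qquad b=2\tau\theta .
\]
In this proof $a$ stands for $a^N$, the size $N$ is large, and constants depend only on $t$ and $T$. The curves $a(u)$ and $a(-u)$, $0\le u\le T$, are independent given $a(0)$. They are diffusions with unit noise and respective drifts
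\begin{equation}\label{drifts}
\sum_{i\ne j}\frac1{a_j-a_i}-\theta,\qquad\sum_{i\ne j}\frac1{a_j-a_i}-\theta-\frac{a_j+\theta u}{\tau-u}.
\end{equation}
The second follows by time reversal from the Gaussian unitary density.

\emph{The Stieltjes transform.} For $|u|\le T$, $l\in\mathbb Z$ and $z=l+\mathrm i$, put
\[
\mathcal S_l=\sum_i\frac1{z-a_i(u)}-\theta .
\]
Integration by parts in the Gaussian unitary density gives the loop equation $\E[s\,\mathsf m^2-z'\mathsf m+N]=0$, where $\mathsf m=\sum_i(z'-\Lambda_i(s))^{-1}$. With $s=\tau+u$ and $z'=z+b+\theta u$, it reads
\[
(\tau+u)\,\E\,\mathcal S_l^2=(z-\theta u)\,\E\,\mathcal S_l+z\theta .
\]
The points $a_i(u)$ are determinantal with an orthogonal projection kernel $K$. Hence $\mathrm{Var}\,\mathcal S_l\le\E\sum_i|z-a_i|^{-2}=-\mathrm{Im}\,\E\,\mathcal S_l$. Combining the two relations gives $|\E\,\mathcal S_l|^2\le(C+2|z|/\tau)|\E\,\mathcal S_l|+C|z|$, so that
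\begin{equation}\label{stieltjes}
\E\sum_i\frac1{1+(a_i-l)^2}\le|\E\,\mathcal S_l|\le C\sqrt{1+|l|}+\frac{2|l|}\tau .
\end{equation}

\emph{An exponential moment.} For $\sigma\in[0.7,0.9]$ define
\[
q_\sigma(d)=\frac{e^{\sigma d}-1}{4\sinh^2(d/2)}-\frac\sigma d,\qquad q_\sigma(0)=\frac{\sigma^2}2 .
\]
The poles at $d=0$ cancel, so $q_\sigma$ is bounded. At infinity it equals $-\sigma/d+O(e^{-|d|/10})$. There is thus a constant $C_0$ such that
\[
q_\sigma(d+h)\le\bar q_\sigma(d):=\frac{C_0-\sigma d}{1+d^2}\qquad(d\in\mathbb R,\ |h|\le1).
\]
Let $Q_l^\sigma=\sum_i\bar q_\sigma(a_i-l)-\sigma\theta=\sigma\,\mathrm{Re}\,\mathcal S_l-C_0\,\mathrm{Im}\,\mathcal S_l$.

For bounded $h>-1$ we have $\E\prod_i(1+h(a_i))=\det(1+KhK)\le\exp\E\sum_ih(a_i)$. Take $h=e^{\bar q_\sigma(\cdot-l)}-1$, and use $e^{\bar q_\sigma(d)}-1\le\bar q_\sigma(d)+C/(1+d^2)$. With Eq.~\ref{stieltjes} this gives
\begin{equation}\label{expmoment}
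\E\,e^{Q^\sigma_l}\le\exp\big(C\sqrt{1+|l|}+C|l|/\tau\big).
\end{equation}

\emph{Two supermartingales.} Let $\varepsilon=1/(10T)$, $\sigma_1(u)=0.7+\varepsilon u$ and $\sigma_2(u)=0.8+\varepsilon u$. Let $\sigma$ be either function, and consider $e^{\sigma(u)X_+(u)}$ in the joint filtration of the curves and the walk $I_+$. When $I_+=j$, its drift divided by its value is
\begin{multline*}
\varepsilon a_j+\frac{\sigma^2}2+\sigma\Big(\sum_{i\ne j}\frac1{a_j-a_i}-\theta\Big)+\sum_{i\ne j}c_{ij}\big(e^{\sigma(a_i-a_j)}-1\big)\\
=\varepsilon a_j+\sum_iq_\sigma(a_i-a_j)-\sigma\theta\ \le\ \varepsilon a_j+Q^\sigma_{\lfloor a_j\rfloor}.
\end{multline*}
For $X_-$, Eq.~\ref{drifts} adds at most $C+\varepsilon|a_j|/2$. Moreover $\varepsilon a_j\le-\varepsilon|a_j|+\max(a_1,0)$. In both directions, and for all $j$, the rate is therefore at most
\[
\Gamma_\pm(u)=C+\max(a_1,0)+\sum_{l\in\mathbb Z}e^{-\varepsilon|l|/2}\big(e^{Q_l^{\sigma_1}}+e^{Q_l^{\sigma_2}}\big),
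\]
evaluated at the points $a(\pm u)$. It follows that
\[
\mathcal M^{(m)}_\pm(u)=\exp\Big(\sigma_m(u)X_\pm(u)-\int_0^u\Gamma_\pm\Big),\qquad m=1,2,
\]
are positive local supermartingales, hence supermartingales. By Eq.~\ref{expmoment} the sum over $l$ has bounded expectation for large $N$. Together with Lemma~\ref{edge}, this shows that the variables $\int_0^T\Gamma_\pm$ are tight.

Condition on $a(0)$ and start the walks at $j$. At the first time when $X_\pm\le-R$ we have $\mathcal M_\pm^{(2)}\le e^{-R/10}\mathcal M_\pm^{(1)}$. Optional stopping gives, for $u\le T$,
\begin{equation}\label{stopping}
\begin{gathered}
\E\big[\mathcal M^{(2)}_\pm(u)\,\big|\,a(0)\big]\le e^{0.8a_j(0)},\\
\E\Big[\mathcal M^{(2)}_\pm(u);\ X_\pm\le-R\text{ at some time in }[0,u]\,\Big|\,a(0)\Big]\le e^{-R/10}e^{0.7a_j(0)} .
\end{gathered}
\end{equation}

\emph{Conclusion.} By Lemma~\ref{elem}(b) and (c),
\[
D:=\E_W\|G_N-G^k_N\|^2=\sum_je^{-a_j(0)}\,\E_j\big[e^{X_+(x)+X_-(y)};\ I_+\text{ or }I_-\text{ exceeds }k\big].
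\]
Let $\Omega$ be the event on which
\[
\int_0^T\Gamma_\pm\le J,\qquad\sup_{[-T,T]}a_1\le J,\qquad\sup_{[-T,T]}a_{k+1}\le-R .
\]
On $\Omega$ we have $e^{X_\pm}\le e^{2J}\mathcal M_\pm^{(2)}$, and a walk that exceeds $k$ reaches the level $-R$. Use Eq.~\ref{stopping}, the conditional independence of the two sides, and then Eq.~\ref{stieltjes}:
\[
\E[D;\Omega]\le2e^{4J-R/10}\,\E\sum_je^{(-1+0.8+0.7)a_j(0)}\mathbf 1_{a_j(0)\le J}\le C_Je^{-R/10}.
\]
Choose $J$, then $R$, then $k$ large. By tightness, Lemma~\ref{edge} and the divergence of the Airy lines to $-\infty$, both this bound and $\limsup_N\mathrm{Prob}(\Omega^c)$ become arbitrarily small. Finally $D\le\E_W\|G_N\|^2$, which is uniformly integrable in $N$. Hence $\delta_k=\lim_N\E D\to0$.
\end{proof}

Lemma~\ref{deep} and Eq.~\ref{deficit} prove Theorem~\ref{main}(i). With Eq.~\ref{fixedk} they also give, along \emph{every} admissible sequence,
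\begin{equation}\label{full}
\E\|G_N(x,y)-G(x,y)\|^2\to0 .
\end{equation}

\subsection{Identification with the continuum polymer}

Suppose first that $\nu=\sum_\alpha\nu_\alpha\delta_{y_\alpha}$ has finitely many atoms, and let $x$ range over a finite subset of $[0,\infty)$. Take $N=nL$, the drifts of Eq.~\ref{block}, and $\tau=\sqrt{nt}$ with $n$ large. Define
\[
\Phi_{n,L}(x)=\Big|\sum_\alpha\sqrt{\nu_\alpha}\,G_N(x,y_\alpha)\xi_\alpha\Big|^2 .
\]
In Lemma~\ref{factor}, the left unitary factor does not change the norm, and the right ones do not change the law of the $\xi_\alpha$. By Eq.~\ref{centred}, jointly in $x$,
\[
\Phi_{n,L}(x)\law e^{-b-\theta x}\Big|\sum_\alpha\big(\nu_\alpha e^{\theta y_\alpha}\big)^{1/2}g(\tau+x,y_\alpha)\xi_\alpha\Big|^2 .
\]

Let $L\to\infty$ at fixed $n$. Then $\theta$ tends to the solution $\theta_n$ of $n\sum_{l\ge0}(\theta_n+l)^{-2}=\sqrt{nt}$, and $b-n\log L$ converges. By Lemma~\ref{blocks},
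\begin{equation}\label{Llimit}
\Phi_{n,L}(x)\Rightarrow\sum_\alpha\nu_\alpha\,\kappa_n(x,y_\alpha)\frac{Z_n(y_\alpha,\tau+x)}{\E Z_n(y_\alpha,\tau+x)} .
\end{equation}
The constants are identified by taking means in the case of one atom: $\kappa_n(x,y)=\lim_L\E\|G_N(x,y)\|^2$.

As $n\to\infty$ we have $\theta_n\sim\sqrt{n/t}$ and $n\sum_{l\ge0}(\theta_n+l)^{-3}\to t/2$. We can therefore choose $L_n$ so large that the sequence is admissible, and that the errors in Eq.~\ref{Llimit} (in the Prokhorov metric) and in the finitely many $\kappa_n(x,y_\alpha)$ are at most $1/n$.

Along this sequence, Eq.~\ref{full} shows that $\Phi_{n,L_n}$ converges to the right side of Eq.~\ref{identity}, and that $\kappa_n(x,y_\alpha)\to e^{t/24}p_t(x-y_\alpha)$. By Eq.~\ref{OYlimit}, the right side of Eq.~\ref{Llimit} then converges to $e^{t/24}Z_\nu(x,t)$. This proves Eq.~\ref{identity} for finitely many atoms.

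For general $\nu$ we need continuity of $y\mapsto G(x,y)$ in mean square. Each $G^k(x,\cdot)$ is almost surely continuous and bounded in mean square, hence weakly continuous. The $G^k$ are increasing orthogonal projections of $G$ and converge to it, so $G(x,\cdot)$ is weakly continuous. Its norm is continuous by part (i), so it is strongly continuous. In particular it has a measurable version, and the Wiener integral in Eq.~\ref{identity} is defined.

Restrict $\nu$ to $[0,R]$ and replace $y$ by $\lfloor my\rfloor/m$ in both integrands. Let $m\to\infty$, then $R\to\infty$. The Wiener integrals converge in $L^2$. The partition functions converge in $L^1$, because $y\mapsto Z(x,t|y,0)$ is continuous in $L^1$. This proves part (ii).

Given $G$, the vector $\big(\sqrt{u_\alpha}\int G(x_\alpha,y)\xi(dy)\big)_\alpha$ is a centred complex Gaussian vector with covariance $\mathcal K$, and $\E\,\tr\,\mathcal K<\infty$ by part (i). Its squared norm is a sum of independent exponential variables whose means are the eigenvalues of $\mathcal K$. Its conditional Laplace transform at $1$ is thus $\mathrm{Det}(1+\mathcal K)^{-1}$. This proves part (iii). \qed

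\section{Large-time limit for half-flat boundary conditions}

We now prove Theorem~\ref{cross}. Since $p_t(x-y)=p_t(y)e^{xy/t-x^2/2t}$, Section~\ref{review} gives $Z_w(x,t)\law e^{-x^2/2t}Z_{w-x/t}(0,t)$. We may thus take $x=0$, $w=\tilde w/\lambda$ and $\nu(dy)=e^{-wy}dy$. We use the same ensemble $\A$ for all $t$, and define
\[
\Xi=\int G(0,y)\xi(dy),\qquad\epsilon_t=\log|\Xi|^2-\lambda\chi .
\]
The identity in law is then Theorem~\ref{main}, and it remains to find the limit of $\epsilon_t$.

\subsection{Reduction to the top line}

Put $h_i(u)=\A_i(-u)-u^2-2\tilde wu$. Then $a_i(-y)-wy=\lambda h_i(u)$ for $y=2\lambda^2u$, and $\chi=\max_{u\geq0}h_1$. The variable $\Sigma=\sum_i\int_0^\infty e^{h_i}du$ has finite mean.

Fix $J$, and work on the event $\sup_{u\ge J}h_1<\chi$. Its probability tends to one as $J\to\infty$. Set
\[
\Xi_0=e_1\int_0^{2\lambda^2J}e^{a_1(-y)/2}\xi_1(dy),\qquad\mathcal I_t=2\lambda^2\int_0^Je^{\lambda(h_1(u)-\max_{[0,J]}h_1)}du ,
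\]
where $e_1$ is the first basis vector of $\ell^2$. Then $|\Xi_0|^2=e^{\lambda\chi}\mathcal I_t\mathcal E$, with $\mathcal E$ standard exponential and independent of $\A$.

We have $G^k(0,y)=V_-^k(y)^*e^{a(-y)/2}$. The matrix $V_-^k$ is a contraction, and its $(1,1)$ entry has $W$-average $\exp(-\frac12\int_0^yc_1(-s)ds)$. Hence $\E_W|V_-^k(y)^*e_1-e_1|^2\le\int_0^yc_1(-s)ds$. Letting $k\to\infty$,
\[
e^{-\lambda\chi}\,\E\big[|\Xi-\Xi_0|^2\,\big|\,\A\big]\le\mathcal I_t\int_0^{2\lambda^2J}c_1(-s)\,ds+2\lambda^2\sum_i\int_0^\infty\mathbf 1_{\{i\ge2\text{ or }u>J\}}e^{\lambda(h_i-\chi)}du .
\]
There is a random $\delta>0$ such that $h_1-h_2\ge\delta$ on $[0,J]$, and $h_i\le\chi-\delta$ wherever the indicator is nonzero. For $\lambda\geq1$ we have $e^{\lambda r}\le e^{-(\lambda-1)\delta}e^r$ whenever $r\le-\delta$. Since $\Sigma<\infty$ and $\mathcal I_t\le2\lambda^2J$, both terms are $O(\lambda^4e^{-\lambda\delta})$. Thus $e^{-\lambda\chi/2}|\Xi-\Xi_0|\to0$ in probability on our event.

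\subsection{Expansion around the maximum}

It suffices now to show that $\mathcal I_t\Rightarrow\int_{\mathbb R}e^{-\mathcal R}$, asymptotically independently of every fixed event. This property is preserved by absolutely continuous changes of measure. By Section~\ref{review} and the Cameron--Martin theorem, we may replace the increments of $h_1$ on $[0,J]$ by a Brownian motion of variance $2$.

Given the position $u_*\in(0,J)$ of its maximum, the two parts of the path seen from the maximum are independent Brownian meanders \cite{Denisov}. Their laws are absolutely continuous with respect to those of three-dimensional Bessel processes \cite{Imhof}. We may therefore assume that $\max h_1-h_1(u_*+u)=\mathcal R(2u)$, with $\mathcal R$ independent of $u_*$.

The process $\mathcal R_\lambda(y)=\lambda\mathcal R(y/\lambda^2)$ has the law of $\mathcal R$, and $\int_{\mathbb R}e^{-\mathcal R}$ is finite almost surely. Consequently
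\[
\mathcal I_t=\int_{-2\lambda^2u_*}^{2\lambda^2(J-u_*)}e^{-\mathcal R_\lambda(y)}dy=\int_{-\lambda}^{\lambda}e^{-\mathcal R_\lambda(y)}dy+o(1)
\]
in probability. The last integral converges in law to $\int_{\mathbb R}e^{-\mathcal R}$. It depends only on $\mathcal R$ restricted to $[-1/\lambda,1/\lambda]$. By Blumenthal's zero-one law and backward martingale convergence, it is asymptotically independent of every fixed event.

The limit of $\mathcal I_t\mathcal E$ is strictly positive, so we may take logarithms. Letting $J\to\infty$ completes the proof of Theorem~\ref{cross}. \qed

\begin{thebibliography}{99}
\bibitem{KPZ} M. Kardar, G. Parisi, Y.-C. Zhang, Phys. Rev. Lett. 56 (1986) 889.
\bibitem{ACQ} G. Amir, I. Corwin, J. Quastel, Comm. Pure Appl. Math. 64 (2011) 466.
\bibitem{SS} T. Sasamoto, H. Spohn, Phys. Rev. Lett. 104 (2010) 230602.
\bibitem{BCFV} A. Borodin, I. Corwin, P. Ferrari, B. Vet\H{o}, \emph{Height fluctuations for the stationary KPZ equation}, Math. Phys. Anal. Geom. 18 (2015).
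\bibitem{LDC} P. Le Doussal, P. Calabrese, \emph{The KPZ equation with flat initial condition and the directed polymer with one free end}, arXiv:1204.2607.
\bibitem{LD} P. Le Doussal, \emph{Crossover from droplet to flat initial conditions in the KPZ equation from the replica Bethe ansatz}, arXiv:1401.1081.
\bibitem{Grange} P. Grange, \emph{Crossover in the log-gamma polymer from the replica coordinate Bethe Ansatz}, arXiv:1707.03521.
\bibitem{TLD} T. Thiery, P. Le Doussal, \emph{Log-Gamma directed polymer with fixed endpoints via the replica Bethe Ansatz}, arXiv:1406.5963.
\bibitem{OQR} J. Ortmann, J. Quastel, D. Remenik, \emph{Exact formulas for random growth with half-flat initial data}, Ann. Appl. Probab. 26 (2016).
\bibitem{BZ} E. Bisi, N. Zygouras, \emph{Point-to-line polymers and orthogonal Whittaker functions}, arXiv:1703.07337.
\bibitem{MQR} K. Matetski, J. Quastel, D. Remenik, \emph{The KPZ fixed point}, Acta Math. 227 (2021).
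\bibitem{QS} J. Quastel, S. Sarkar, \emph{Convergence of exclusion processes and KPZ equation to the KPZ fixed point}, arXiv:2008.06584.
\bibitem{Virag} B. Vir\'ag, \emph{The heat and the landscape I}, arXiv:2008.07241.
\bibitem{Wu} X. Wu, \emph{The KPZ equation and the directed landscape}, arXiv:2301.00547.
\bibitem{CH} I. Corwin, A. Hammond, \emph{Brownian Gibbs property for Airy line ensembles}, Invent. Math. 195 (2014).
\bibitem{QR} J. Quastel, D. Remenik, \emph{Supremum of the Airy$_2$ process minus a parabola on a half line}, J. Stat. Phys. 150 (2013).
\bibitem{BG} A. Borodin, V. Gorin, \emph{Moments match between the KPZ equation and the Airy point process}, SIGMA 12 (2016) 102.
\bibitem{GS} V. Gorin, S. Sodin, \emph{The KPZ equation and moments of random matrices}, arXiv:1801.02574.
\bibitem{IS} T. Imamura, T. Sasamoto, \emph{Determinantal structures in the O'Connell--Yor directed random polymer model}, arXiv:1506.05548.
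\bibitem{CC} M. Cafasso, T. Claeys, \emph{Biorthogonal measures, polymer partition functions, and random matrices}, arXiv:2401.10130.
\bibitem{DOV} D. Dauvergne, J. Ortmann, B. Vir\'ag, \emph{The directed landscape}, Acta Math. 229 (2022).
\bibitem{VW} B. Vir\'ag, X. Wu, \emph{Actions in the Airy line ensemble and convergence to the Airy sheet}, arXiv:2511.11207.
\bibitem{DS} D. Dauvergne, F. Syed, \emph{Down-the-middle isometries for the Airy and KPZ sheets}, arXiv:2609.26902.
\bibitem{AJRS} T. Alberts, C. Janjigian, F. Rassoul-Agha, T. Sepp\"al\"ainen, \emph{The Green's function of the parabolic Anderson model and the continuum directed polymer}, arXiv:2208.11255.
\bibitem{OY} N. O'Connell, M. Yor, \emph{Brownian analogues of Burke's theorem}, Stochastic Process. Appl. 96 (2001).
\bibitem{Nica} M. Nica, \emph{Intermediate disorder limits for multi-layer semi-discrete directed polymers}, arXiv:1609.00298.
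\bibitem{DV} D. Dauvergne, B. Vir\'ag, \emph{Basic properties of the Airy line ensemble}, arXiv:1812.00311.
\bibitem{Katori} M. Katori, \emph{Reciprocal time relation of noncolliding Brownian motion with drift}, J. Stat. Phys. 148 (2012).
\bibitem{NRW} J. Norris, L. C. G. Rogers, D. Williams, \emph{Brownian motions of ellipsoids}, Trans. Amer. Math. Soc. 294 (1986).
\bibitem{JO} L. Jones, N. O'Connell, \emph{Weyl chambers, symmetric spaces and number variance saturation}, ALEA 2 (2006).
\bibitem{Helgason} S. Helgason, \emph{Groups and Geometric Analysis}, Academic Press, 1984.
\bibitem{BY} P. Bourgade, H.-T. Yau, \emph{The eigenvector moment flow and local quantum unique ergodicity}, Comm. Math. Phys. 350 (2017).
\bibitem{Bougerol} P. Bougerol, \emph{The Matsumoto and Yor process and infinite dimensional hyperbolic space}, S\'eminaire de Probabilit\'es XLVII (2015).
\bibitem{Denisov} I. V. Denisov, \emph{A random walk and a Wiener process near a maximum}, Theory Probab. Appl. 28 (1984).
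\bibitem{Imhof} J.-P. Imhof, \emph{Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications}, J. Appl. Probab. 21 (1984).
\end{thebibliography}

\end{document}
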